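# Finite-Dimensional Bayesian Filtering with Worst-Case Error Bounds: A Sharp Condition for Single-Input Single-Output Linear Systems with Power-Law Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-Gaussian Bayesian filter should store few parameters and come with an error bound. We determine when both are possible if the bound must hold at all times and for all observation records. The system is linear, time-invariant, single-input single-output and of any order, with known initial state. The system and observation noises are independent and white, with positive continuous densities having tails $|x|^{-a}$ and $|x|^{-b}$. Let $w(G)$ be the number of nonzero terms in the impulse response of the transfer function $G$. If $b\ge w(1/G)a$ or $a\ge w(G)b$, then $O(\log(1/\delta))$ parameters give every conditional probability of the state with relative error $\delta$. Otherwise, a certain fixed accuracy in distribution already needs a number of parameters that grows linearly in time. This holds for every recursive filter whose updates are continuous, or are built from arithmetic, exponentials, logarithms and comparisons. For the first order system the threshold is $b=2a$, and below it a filter needs as many parameters as there are observations. For that system, with Student-t system noise and $b>2a$, we also prove a uniform relative error bound for a power moment filter.

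## 1. Introduction

The Kalman filter [1] reduces a record of any length to a mean and a covariance, and it is exact for every record. For non-Gaussian noises, exact filters of finite dimension are exceptional [2, 3]. Much of the subject therefore concerns approximations with a fixed number of parameters, such as Gaussian sums [4] and Student-t filters [5].

Heavy tails make the difficulty explicit. Hanzon and Ober [6] compute the exact filter for rational noise densities, and Idan and Speyer [7] do so for Cauchy noises. In both cases the representation grows with time and must be reduced, for example by a sliding window [8]. Wu and Lindquist [9] propose to retain finitely many power moments. Their aim is a filter that has few parameters, treats heavy tails and states of small probability, and has an error bound that does not deteriorate as filtering proceeds. Zhao and Sarmavuori [10] prove convergence of a moment filter at each fixed time.

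Bounds uniform in time are usually derived from forgetting of the initial condition. The Hilbert metric is used for this purpose in [11, 12, 13], and the role of the noise tails is studied in [14]. Recent uniform bounds rely on truncation [15], a bounded state space [16], or observations with bounded increments relative to the dynamics [17]. These are sufficient conditions for particular schemes.

Neither line of work tells us whether some finite-dimensional filter can meet a given tolerance. The nonexistence theorems concern exact filters. Failure to forget is no obstruction either, since the Kalman filter for a constant state never forgets. To our knowledge, approximate filters of finite dimension have not previously been ruled out for linear systems with heavy-tailed noises.

In this paper we give a necessary and sufficient condition for single-input single-output systems with power-law noises, with the error measured in the worst case over records. The mechanism is visible in the first order system. An isolated observation of size $D$ is explained either by one measurement error, with weight $D^{-b}$, or by two jumps of the state, with weight $D^{-2a}$. If $b<2a$, it is rejected as an outlier. We show that arbitrarily many observations can be rejected in succession, and that later data can recall any one of them. The filter must therefore keep them all.

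Several ingredients are classical. Outlier rejection goes back to Dawid [18] and O'Hagan [19], and multimodality of Student-t filters is discussed in [20]. Our integral estimate is a form of power counting [21]. The sufficiency proof uses Birkhoff's contraction theorem [22] as in [11, 12]. The Borsuk–Ulam theorem is used as in the theory of nonlinear widths [23]. The main contribution is the necessity of the condition, for systems of every order.

We formulate the problem and state the main theorem in Section 2. Filters of bounded dimension, including a moment filter, are constructed in Section 3. The lower bound is proved in Section 4, and examples are given in Section 5.

## 2. Problem formulation

Let $q$ be the unit delay. Let $\alpha,\beta$ be coprime real polynomials with $\alpha(0)=\beta(0)=1$. We consider

$$
\alpha(q)v_t=\eta_t,\qquad y_t=\beta(q)v_t+\epsilon_t,\qquad t=1,2,\dots, \tag{1}
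$$

with $v_t=0$ for $t\le0$. The transfer function is $G=\beta/\alpha=\sum_{n\ge0}g_nq^n$. Every nonzero causal rational transfer function has this form, up to a delay and a gain.

Put $d=\max(\deg\alpha,1+\deg\beta)$. The state $x_t=(v_t,\dots,v_{t-d+1})$ satisfies $x_{t+1}=Fx_t+B\eta_{t+1}$ and $y_t=Hx_t+\epsilon_t$ in companion form. The *first order system* is the case $\alpha=1-fq$, $f\neq0$, $\beta=1$.

All noise variables are independent. Their densities $\rho_\eta,\rho_\epsilon$ are continuous and positive, and

$$
|x|^a\rho_\eta(x)\to c_\eta,\qquad |x|^b\rho_\epsilon(x)\to c_\epsilon\qquad(|x|\to\infty), \tag{2}
$$

where $a,b>1$ and $0<c_\eta,c_\epsilon<\infty$. A Student-t density with $\nu$ degrees of freedom has exponent $\nu+1$.

The conditional law $\pi_t$ of $x_t$ given the record $(y_1,\dots,y_t)$ is obtained as follows.

**Time update:** $\pi_{t+1|t}$ is the law of $Fx+B\eta$, with $x\sim\pi_t$ and $\eta\sim\rho_\eta$ independent.

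**Measurement update:** $\pi_{t+1}(dx)\propto\rho_\epsilon(y_{t+1}-Hx)\,\pi_{t+1|t}(dx)$.

**Definition 2.1.** A *filter* with dimensions $N_t$ is a recursion $\xi_t=\Phi_t(\xi_{t-1},y_t)\in\mathbb R^{N_t}$ with fixed $\xi_0$. Its outputs at time $t$, such as an estimate $\hat\pi_t$, are arbitrary functions of $(t,\xi_t)$. It is *regular* if all $\Phi_t$ are continuous, or if all are definable in the real field with exponentiation.

The second class contains every update computed by a bounded number of arithmetic operations, exponentials, logarithms and comparisons. It thus allows discontinuous operations such as pruning a mixture. Some regularity is needed, since the digits of one real number can encode a whole record.

We measure the error in distribution by

$$
V(\mu,\nu)=\sup\{|\mu(S)-\nu(S)|:S\text{ is a half-space}\}.
$$

For $d=1$ this is the distance used in [9]. It is bounded by the total variation distance. We write $w(G)$ for the number, possibly infinite, of nonzero coefficients of a power series $G$.

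**Theorem 2.2.** *Consider (1) with noises satisfying (2).*

*(i) Suppose that*

$$
b\ge w(1/G)\,a\qquad\text{or}\qquad a\ge w(G)\,b. \tag{3}
$$

*Then for each $\delta\in(0,1/2)$ there is a continuous filter of constant dimension at most $C\log(1/\delta)$ such that*

$$
e^{-\delta}\pi_t\le\hat\pi_t\le e^{\delta}\pi_t\quad\text{for all }t\text{ and all records}. \tag{4}
$$

*(ii) Suppose that (3) fails. Then there is $\delta_0>0$ such that every regular filter with $V(\hat\pi_t,\pi_t)\le\delta_0$ for all $t$ and all records satisfies*

$$
N_t\ge\lfloor t/d\rfloor-d\quad\text{for all }t.
$$

*For the first order system, $N_t\ge t$. Any $\delta_0<1/2$ may be used if $b<a$ and $\alpha\ne1$, or if $a<b$ and $\beta\ne1$.*

*(iii) If (3) fails, the same bounds on $N_t$ hold for every regular filter that gives the conditional density of $y_{t+1}$ pointwise within a fixed factor $K$, for all $t$ and all records, however large $K$ is.*

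The constants $C$ and $\delta_0$ depend only on the model. No stability of $F$ is assumed. By coprimeness, (3) means that either $\beta=1$ and $b\ge w(\alpha)a$, or $\alpha=1$ and $a\ge w(\beta)b$.

## 3. Filters of bounded dimension

We write $\langle x\rangle=1+|x|$, so that $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$. The symbol $\asymp$ denotes equality up to constant factors. By (2), $\rho_\eta\asymp\langle\cdot\rangle^{-a}$ and $\rho_\epsilon\asymp\langle\cdot\rangle^{-b}$.

### 3.1. Forgetting uniformly in the record

Let finitely many linear forms $\ell_i$ span the dual of $\mathbb R^n$, and let $a_i>1$. Given real numbers $h_i$, put

$$
\Lambda(u)=\prod_i\langle h_i-\ell_i(u)\rangle^{-a_i}.
$$

For each index set $\mathcal B$ whose forms are a basis, let $u_{\mathcal B}$ solve $\ell_i(u)=h_i$, $i\in\mathcal B$.

**Lemma 3.1.** *With constants independent of $h$ and $u$,*

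$$
\Lambda(u)\le C\sum_{\mathcal B}\Lambda(u_{\mathcal B})\prod_{i\in\mathcal B}\langle\ell_i(u-u_{\mathcal B})\rangle^{-a_i}.
$$

*In particular, $\int\Lambda\le C\sup\Lambda$.*

*Proof.* Put $r_i=h_i-\ell_i(u)$. Go through the forms in order of increasing $|r_i|$, keeping each form that is independent of those already kept. This gives a basis $\mathcal B$.

For $i\notin\mathcal B$ we have $\ell_i=\sum_k\lambda_k\ell_k$, summed over $k\in\mathcal B$ with $|r_k|\le|r_i|$. Hence

$$
|h_i-\ell_i(u_{\mathcal B})|=\Big|r_i-\sum_k\lambda_kr_k\Big|\le C|r_i|.
$$

For $i\in\mathcal B$ we have $r_i=-\ell_i(u-u_{\mathcal B})$. Multiplying over $i$ proves the first bound. The second follows by integration, since $a_i>1$. ∎

The Hilbert distance $d_H(\mu,\nu)$ is the essential oscillation of $\log(d\mu/d\nu)$, and is infinite for inequivalent measures. For probability measures it bounds $|\log(d\mu/d\nu)|$. Normalization does not change it, and positive kernels do not increase it. Birkhoff's theorem [22, 12] states that a positive kernel whose range has $d_H$-diameter at most $\Delta$ contracts $d_H$ by the factor $\tanh(\Delta/4)$.

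**Lemma 3.2.** *Assume (3). Let $\mu_n,\nu_n$ be obtained from two laws $\mu_0,\nu_0$ of the state by $n$ exact updates with the same observations. There are $C$ and $\vartheta<1$, depending only on the model, such that*

$$
d_H(\mu_n,\nu_n)\le C\vartheta^nd_H(\mu_0,\nu_0),\qquad\text{and}\qquad d_H(\mu_n,\nu_n)\le C\vartheta^n\ \text{ for }n\ge2d.
$$

*Proof.* Suppose that $\beta=1$ and $b\ge w(\alpha)a$. Extend $z\in\mathbb R^d$ by zeros. We claim that, uniformly in $r\in\mathbb R^{2d}$,

$$
\int\prod_{j=1}^d\langle z_j\rangle^{-b}\prod_{i=1}^{2d}\langle r_i+(\alpha z)_i\rangle^{-a}\,dz\asymp\prod_{i=1}^{2d}\langle r_i\rangle^{-a}. \tag{5}
$$

The region $|z|\le1$ gives the lower bound. For the upper bound, note that

$$
\langle r_i\rangle\le C\langle r_i+(\alpha z)_i\rangle\prod_{j:\,\alpha_{i-j}\ne0}\langle z_j\rangle.
$$

Each $z_j$ occurs for exactly $w(\alpha)$ values of $i$. The integrand is therefore at most $C\prod_i\langle r_i\rangle^{-a}$, and Lemma 3.1 proves (5).

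Let $\mathcal K(x,x')$ be the unnormalized kernel of $2d$ updates, from $x_s=x$ to $x_{s+2d}=x'$. It is an integral over $z_j=v_{s+j}-y_{s+j}$, $1\le j\le d$. Apart from factors depending only on $x'$ and the record, it is comparable to the left side of (5). Here $r_1,\dots,r_d$ do not involve $x'$, and $r_{d+1},\dots,r_{2d}$ do not involve $x$.

Thus $\mathcal K(x,x')\asymp \mathcal K_1(x)\mathcal K_2(x')$, with constants independent of the record. The range of $\mathcal K$ has uniformly bounded diameter, and Birkhoff's theorem gives both assertions.

If $\alpha=1$ and $a\ge w(\beta)b$, take $z_j=v_{s+j}$ and use (5) with $\beta$ in place of $\alpha$ and with $a,b$ exchanged. ∎

*Proof of Theorem 2.2(i).* Store the last $n$ observations. For $t\le n$, output $\pi_t$. For $t>n$, run the exact updates on the stored observations, starting from the zero state. By Lemma 3.2, (4) holds with $n=O(\log(1/\delta))$. ∎

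### 3.2. A filter using power moments

For the first order system, the approach of [9] also achieves (4) strictly above the threshold. Since high moments of the prediction are infinite, we match moments of the posterior on an interval around the observation. We start from $\hat\pi_1=\pi_1$.

**Algorithm 1.** Filtering with truncated power moments at time $t$.

1. Calculate $\sigma_k=\int_{|x-y_t|\le R}(x-y_t)^k\,\hat\pi_t(dx)$ for $k=0,\dots,n$.
2. Choose any nonnegative measure $\nu$ on $[y_t-R,y_t+R]$ with these moments.
3. Set $\hat\pi_{t+1}(dz)\propto\rho_\epsilon(y_{t+1}-z)\left[\int\rho_\eta(z-fx)\,\nu(dx)\right]dz$.

**Theorem 3.3.** *Consider the first order system with Student-t system noise and $b>2a$. There are $c,C>0$ such that, for large $n$ and $R=cn/\log n$, Algorithm 1 satisfies (4) with*

$$
\delta=C\left(\frac{\log n}{n}\right)^{b-2a}.
$$

*Proof.* Translate $x$ by $y_t$ and $z$ by $fy_t$. Then $\hat\pi_t$ is a mixture, over $m\in\mathbb R$, of normalized versions of $\rho_\epsilon(-x)\rho_\eta(x-m)$. Lemma 3.1 and integration over $|x|\le1$ show that the normalizing constants are $\asymp\langle m\rangle^{-a}$. Applying (5), first with exponent $b$ and then with exponent $2a$, gives

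$$
\int\rho_\eta(z-fx)\,\hat\pi_t(dx)\asymp\langle z\rangle^{-a},\qquad
\int_{|x|>R}\rho_\eta(z-fx)\,\hat\pi_t(dx)\le CR^{2a-b}\langle z\rangle^{-a}.
$$

The function $x\mapsto\rho_\eta(z-fx)$ is analytic in a fixed horizontal strip, where it is bounded by $C\langle x\rangle^a\langle z\rangle^{-a}$. Bernstein's theorem [24, Theorem 8.2] applies to a function analytic and bounded by $M$ inside the ellipse with foci $\pm R$ and semiaxis sum $\varrho R$. It gives a polynomial of degree $n$ within $2M\varrho^{-n}/(\varrho-1)$ on $[-R,R]$. With $\varrho=1+c_1/R$, the error is at most $CR^{a+1}e^{-c_2n/R}\langle z\rangle^{-a}$.

Step 2 preserves the integral of this polynomial. So $\hat\pi_{t+1}$ is within Hilbert distance

$$
C\big(R^{2a-b}+R^{a+1}e^{-c_2n/R}\big)
$$

of the exact update of $\hat\pi_t$. For small $c$, the first term dominates. By Lemma 3.2, the errors from successive steps sum geometrically. ∎

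## 4. Large observations and the lower bound on the dimension

### 4.1. The posterior under large noise values

Fix a horizon $T$. Let $I$ index the $2T$ noise coordinates $\eta_1,\dots,\eta_T,\epsilon_1,\dots,\epsilon_T$. Coordinate $i$ has density $\rho_i$, exponent $a_i$, tail constant $c_i$ and unit vector $\mathbf 1_i$.

We specify a record by a noise vector $e\in\mathbb R^I$ that generates it. If $v$ is the corresponding signal, then $v+u$ explains the same record with noise $e-\ell(u)$, where

$$
\ell(u)=(-\alpha u,\ \beta u),\qquad u\in\mathbb R^T.
$$

For $E\subset I$, let $M_E(e)$ be the measure on $\mathbb R^T$ with density

$$
\prod_{i\notin E}\rho_i\big(e_i-\ell_i(u)\big),
$$

and let $Z_E(e)$ be its mass. Then $Z_\emptyset(e)$ is the likelihood of the record, and $M_\emptyset(e)/Z_\emptyset(e)$ is the posterior of $u$.

The coordinates in $E$ are called *erased*. We call $E$ *admissible* if the remaining forms span the dual of $\mathbb R^T$. In that case $M_E(0)$ is finite, and $M_E(e)\asymp M_E(0)$ for $e$ in a bounded set. On such sets the masses are bounded above and below, and the normalized measures are uniformly tight.

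Given $h\in\mathbb R^I$, we say that $u$ *misses* $i\notin E$ if $\ell_i(u)\ne h_i$. The *cost* of $u$ is the sum of $a_i$ over the coordinates it misses.

**Lemma 4.1.** *Let $E$ be admissible, let $W$ be the least cost, and let $U$ be the set of minimizers. For $u\in U$, let $E_u$ consist of $E$ and the coordinates missed by $u$. Then $U$ is finite and each $E_u$ is admissible. As $D\to\infty$,*

$$
D^WM_E(Dh+e)-\sum_{u\in U}\gamma_u\,S_{Du}M_{E_u}(e)\longrightarrow0 \tag{6}
$$

*in total variation, uniformly for bounded $e$. Here $S_{Du}$ is translation by $Du$, and*

$$
\gamma_u=\prod_{i\in E_u\setminus E}c_i\,|h_i-\ell_i(u)|^{-a_i}.
$$

*Proof.* Suppose that $E_u$ is not admissible. Then some $u'\ne0$ is annihilated by all forms outside $E_u$. It is not annihilated by all forms outside $E$, so moving $u$ along $u'$ removes a miss and creates none. This contradicts minimality. Hence every minimizer is one of the finitely many points $u_{\mathcal B}$.

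By Lemma 3.1, the density of $M_E(Dh+e)$ at $z$ is at most

$$
C\sum_{\mathcal B}D^{-\operatorname{cost}(u_{\mathcal B})}\prod_{i\in\mathcal B}\langle\ell_i(z-Du_{\mathcal B})\rangle^{-a_i}.
$$

Multiply by $D^W$. The mass outside the balls of radius $R$ around the points $Du$, $u\in U$, then tends to zero as $D\to\infty$ and afterwards $R\to\infty$. Inside each ball, (2) gives uniform convergence of the translated density to that of $\gamma_uM_{E_u}(e)$. ∎

We call $h=\mathbf 1_i$ a *spike* at $i$. If $0$ is its only minimizer, then in the limit the spike simply erases $i$. Some ties have the same effect on the posterior of $\epsilon_T$.

**Lemma 4.2.** *Let $h=\mathbf 1_i$. Suppose that $0$ and $u$ are minimizers, and that $u$ misses exactly one coordinate $k\ne i$. Their terms in (6) have masses*

$$
c_iZ_{E\cup\{i\}}(e)\qquad\text{and}\qquad c_k|\ell_k(u)|^{1-a_i}Z_{E\cup\{i\}}(e).
$$

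*If $\epsilon_T\notin E\cup\{i,k\}$, the two terms give the same normalized law to $\epsilon_T$.*

*Proof.* We have $a_k=a_i$ and $\ell_i(u)=1$. Outside $E$, only $\ell_i$ and $\ell_k$ vary along $u$. Integrate first in this direction. With $i$ erased, the factor $\rho_k$ integrates to $1/|\ell_k(u)|$. With $k$ erased, the factor $\rho_i$ integrates to $1$. The remaining integrands coincide. ∎

### 4.2. Reduction to a separation property

Fix $t$. We shall construct noise vectors $e(\tau)$ on the times $1,\dots,t$, indexed by $\tau\in[-1,1]^m$. Each is a sum of spikes. Up to fixed factors, $m$ of the amplitudes are $D_j+\Delta_j\tau_j$, and the others do not depend on $\tau$. For each $j$ we also construct noise vectors $\phi_j,\phi_j^+,\phi_j^-$ on later times $t+1,\dots,T$. We call them *queries*.

All amplitude parameters are totally ordered by a relation $\ll$. Those with index $j$ lie above those with smaller index, and $\Delta_j\ll D_j$. Limits are iterated, with the largest parameter tending to infinity first. Lemma 4.1 can therefore be applied to one parameter at a time, since all smaller ones contribute a bounded $e$.

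Let $Z[\tau,\phi]$ be the likelihood of the record generated by $e(\tau)$ followed by $\phi$. Let $\bar\pi[\tau,\phi]$ be the posterior of $(u_T,\dots,u_{T-d+1})$, that is, $\pi_T$ centered at the true state. We require two properties, uniformly over $\tau$ with $\tau_j=1$, for any fixed values of the parameters of smaller index.

**(A)** $\liminf V(\bar\pi[\tau,\phi_j],\bar\pi[-\tau,\phi_j])\ge\kappa$, where $\kappa>0$ is independent of $t$ and $j$.

**(B)** $Z[\tau,\phi_j^+]/Z[\tau,\phi_j^-]\to\infty$ and $Z[-\tau,\phi_j^+]/Z[-\tau,\phi_j^-]\to0$.

**Lemma 4.3.** *Assume (A) and (B). A regular filter as in Theorem 2.2(ii) with $\delta_0<\kappa/2$, or as in Theorem 2.2(iii), has $N_t\ge m-d$. If $e(\tau)$ contains no system noise, then $N_t\ge m$.*

*Proof.* Choose the parameters successively, starting with the smallest. We can arrange, for all $j$ at once, that the distance in (A) exceeds $2\delta_0$ and that the quotient of the two ratios in (B) exceeds $K^{4(T-t)}$.

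We can also arrange that $\tau\mapsto(\xi_t,x_t)$ is continuous. This needs proof only for definable updates. The real exponential field is o-minimal [25], so a definable map is continuous on each cell of a finite cylindrical decomposition [26, Chapter 3]. Apply this to $(\xi_t,x_t)$ as a function of the amplitudes $A_1,A_2,\dots$ of $e(\tau)$, listed in increasing order. The uppermost cell has the form

$$
\{A_1>\chi_1,\ A_2>\chi_2(A_1),\ \dots\},
$$

where each $\chi_i$ is continuous or identically $-\infty$. Choosing each parameter large enough puts the whole family in this cell.

Suppose that $N_t+d<m$. The Borsuk–Ulam theorem gives $\tau$ on the boundary of the cube such that $\tau$ and $-\tau$ produce the same $(\xi_t,x_t)$. We may assume that $\tau_j=1$ for some $j$. Any common query then produces the same future observations, true states and filter outputs.

In case (ii), the triangle inequality bounds the distance in (A) by $2\delta_0$. In case (iii), the true predictive densities after the two pasts differ by a factor at most $K^2$ at each step. This bounds the quotient in (B) by $K^{4(T-t)}$. Both conclusions are contradictions.

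If $e(\tau)$ contains no system noise, then $x_t=0$, and the argument applies to $\xi_t$ alone. ∎

It remains to carry out the construction. We treat two cases:

**(P)** $\alpha\ne1$ and $b\le a$;

**(Q)** $\beta=1$ and $a<b<w(\alpha)a$.

Exchanging $(\alpha,\rho_\eta)$ with $(\beta,\rho_\epsilon)$ and replacing $u$ by $-u$ preserves the measures $M_E$. Each construction therefore has a mirror image. Suppose that (3) fails.

- If $b<a$, we have (P) when $\alpha\neq1$, and the mirror of (Q) when $\alpha=1$.
- If $a<b$, we have the mirror of (P) when $\beta\ne1$, and (Q) when $\beta=1$.
- If $a=b$, then $G\ne1$. We have (P) when $\alpha\ne1$, and its mirror when $\alpha=1$.

In (P) with $b<a$, we verify (A) using one of the last $\deg\alpha$ entries of $u$. In the other cases we use $\epsilon_T$. Their mirrors use $\eta_T$ and are needed only when $\alpha=1$, in which case $\eta_T=v_T$. So the quantity used is always an affine function of the state at time $T$.

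### 4.3. The case (P)

Let $u^s$ be the signal produced by a unit input at time $s$. Then $\ell(u^s)$ has entry $-1$ at $\eta_s$ and entry $g_{n-s}$ at $\epsilon_n$, where $g_n=0$ for $n<0$. Since $\alpha\ne1$ is coprime to $\beta$, infinitely many $g_n$ are nonzero.

By the Skolem–Mahler–Lech theorem [27], the zero set of the coefficients of a rational function is eventually periodic. Let $L\ge1$ be a period. Then

$$
\Sigma=\sum_{n:\ g_{n-L}=0}|g_n|^{a-1}<\infty. \tag{7}
$$

Take $m=t$ and

$$
e(\tau)=\sum_{s=1}^t(D_s+\Delta_s\tau_s)\mathbf 1_{\epsilon_s}.
$$

Fix $j$. Choose $T$ such that $T'=T-L>t$ and $g_{T'-j}g_{T-j}\ne0$. Take it so large that, for each $s\le t$, more than $a/b$ of the numbers $g_{n-s}$, $t<n\le T$, are nonzero.

Put $\psi=\sum_{t<n\le T}g_{n-j}\mathbf 1_{\epsilon_n}$. The queries are $\phi_j^\pm=(D_j\pm\Delta_j)\psi$ and

$$
\phi_j=D_j\psi+\sum_{\substack{t<n<T\\ n\ne T'}}A_{j,n}\mathbf 1_{\epsilon_n}+\Delta_j\big(g_{T-j}\mathbf 1_{\epsilon_T}-g_{T'-j}\mathbf 1_{\epsilon_{T'}}\big),
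$$

where $\Delta_j\ll A_{j,n}\ll D_j$. We write $\sigma=1$ for the past $\tau$ and $\sigma=-1$ for the past $-\tau$.

**Step 1: the later observations are rejected.** Consider in turn the spikes at $\epsilon_t,\dots,\epsilon_{j+1}$. The vector $0$ costs $b$. A nonzero $u$ either misses two system coordinates or is a multiple of some $u^s$. In the latter case it misses $\eta_s$ and an observation after time $t$. Its cost is thus at least $\min(2a,a+b)>b$. All these coordinates are erased.

**Step 2: observation $j$ is recalled.** At scale $D_j$ we have $h=\mathbf 1_{\epsilon_j}+\psi$. The vector $u^j$ costs $a$, and $0$ costs more. Any other vector of cost at most $a$ would be a multiple of some $u^s$ that fits $\epsilon_1,\dots,\epsilon_j$, and so would equal $u^j$. Thus $u^j$ is the unique minimizer, and $\eta_j$ is erased.

For the query $\phi_j^\pm$, the next scale has $h=\sigma\mathbf 1_{\epsilon_j}\pm\psi$. A vector of cost zero must be a multiple of $u^j$. The least cost is therefore zero when the two signs agree, and positive otherwise. The factors from higher scales are common to the two queries. This proves (B).

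**Step 3: only two future observations are retained.** For the query $\phi_j$, consider the spikes with amplitudes $A_{j,n}$. A nonzero multiple of $u^j$ misses $\epsilon_j$, $\epsilon_{T'}$ and $\epsilon_T$. Every other nonzero vector misses a system coordinate.

If $b<a$, each spike therefore erases its coordinate. If $b=a$, any other minimizer misses just one system coordinate. By Lemma 4.2, the law of $\epsilon_T$ is then the same as if the spike had erased its coordinate.

At scale $\Delta_j$ we are left with

$$
h=\sigma\mathbf 1_{\epsilon_j}-g_{T'-j}\mathbf 1_{\epsilon_{T'}}+g_{T-j}\mathbf 1_{\epsilon_T}.
$$

**Step 4 for $b<a$.** The vector $\sigma u^j$ costs $b$. Other multiples of $u^j$ cost at least $2b$, and all remaining vectors cost at least $a$. The posterior of $u$ is therefore tight around $(D_j+\sigma\Delta_j)u^j$.

The last $\deg\alpha$ entries of $u^j$ do not all vanish, since $1/\alpha$ is not a polynomial. The two posteriors of the state thus move infinitely far apart, and (A) holds with $\kappa=1$.

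**Step 4 for $b=a$.** The least cost is $a$, so every minimizer misses exactly one coordinate. If $\sigma=1$, that coordinate cannot be $\epsilon_T$, because no multiple of $u^j$ fits both $\epsilon_j$ and $\epsilon_{T'}$. The posterior of $\epsilon_T$ is then tight.

If $\sigma=-1$, translation by $-u^j$ turns $h$ into a multiple of the spike at $\epsilon_T$. One minimizer for this spike is $0$. Any other misses a single $\eta_s$ and is a combination of $u^s$ and $u^j$. Fitting $\epsilon_1,\dots,\epsilon_j$ forces $s>j$ and removes the $u^j$ component. Fitting $\epsilon_{T'}$ and $\epsilon_T$ forces $g_{T'-s}=0\ne g_{T-s}$.

By Lemma 4.2, the relative masses are $c_\epsilon$ for the minimizer $0$ and $c_\eta|g_{T-s}|^{a-1}$ for the others. By (7), $\epsilon_T$ escapes to infinity in a fixed direction with limiting probability at least

$$
\kappa=\frac{c_\epsilon}{c_\epsilon+c_\eta\Sigma}.
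$$

This proves (A).

### 4.4. The case (Q)

Here the filter follows the most recent observation, so the past must be detected through the shape of the posterior. We first use spikes to reduce the system to a scalar chain.

Let $r=\deg\alpha\ge1$. Put $t_i=t+1+2ri$ for $i=1,\dots,4$, and $T=t_4$. The times in $[1,T]$ congruent to $t+1$ modulo $r$ are called *nodes*. For a node $s$, the coordinate $\eta_s$ is called a *link*.

To each node $s\le t$ and each $t_i$ we assign a coordinate, called its *probe*.

- The probe of $T$ is $\epsilon_T$.
- If $b<2a$, the probe of $s<T$ is $\epsilon_s$.
- If $b\ge2a$, then $w(\alpha)\ge3$. We fix $0<l<r$ with $\alpha_l\ne0$, and the probe of $s<T$ is $\eta_{s+l}$.

The probes before $T$ have a common exponent $b'$, with $a\le b'<2a$ and $b'\le b$.

**Step 1: reduction to a chain.** At the highest scales, put spikes on all $\epsilon_s$ at nodes, except the probes. At the next scales, put spikes on all $\eta_s$ off the nodes, except the probes. The spikes at times up to $t$ belong to every $e(\tau)$, and the others belong to every query.

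Each of these spikes erases its coordinate. To see this, let $u\ne0$.

- Suppose that $u$ is nonzero at $T$ or off the nodes. It then costs at least $a+b>b$ for a spike of the first group, and at least $b>a$ for one of the second.
- Otherwise, let $s_1,s_2<T$ be the first and last nodes in its support. Then $\alpha u$ has $w(\alpha)-1$ nonzero entries in $[s_1,s_1+r)$ and another at $s_2+r$. Two of these are links. The cost is at least $w(\alpha)a>b$ for the first group, and at least $2a>a$ for the second.

The remaining coordinates are the links, the probes, and the $\epsilon_s$ off the nodes. An entry of $u$ between two nodes enters its own $\epsilon_s$, the next link, and at most the probes of those two nodes.

Call $u$ *clean* if it vanishes off the nodes. On the nodes write

$$
u_s=(-\alpha_r)^{(s-t-1)/r}z_s,
$$

with $z=0$ before time $1$. For clean $u$, the link at $s$ vanishes exactly when $z_s=z_{s-r}$. The probe of $s$ is a fixed nonzero multiple of $z_s$. Let $p_s$ be the vector supported on this probe that is fitted by $z_s=1$.

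There are $m=\lfloor t/r\rfloor$ nodes up to time $t$, and we index $\tau$ by them. Apart from the spikes above, put

$$
e(\tau)=\sum_{\text{nodes }s\le t}(D_s+\Delta_s\tau_s)p_s,\qquad
\phi_j^\pm=(D_j\pm\Delta_j)\sum_{i=1}^4p_{t_i},
$$

$$
\phi_j=\sum_{i=1}^4\big(D_j+(-1)^i\Delta_j\big)p_{t_i}+\Delta_j'\mathbf 1_{\eta_{t+1}},\qquad\Delta_j'\ll\Delta_j\ll D_j.
$$

If $b<2a$, all minimizers below are clean. Indeed, setting $u$ to zero between two nodes saves at least $b>a$ and affects only one link. If $b\ge2a$, a vector that is not clean costs at least $2a$. It can then compete only in Step 3, where we exclude it.

**Step 2: rejection and recall.** For the spike at the probe of a node $s\in(j,t]$, a nonzero clean vector either changes value twice, or changes once and misses $\epsilon_T$. It costs at least $\min(2a,a+b)>b'$. These probes are erased.

At scale $D_j$, the unique minimizer has $z=0$ before $j$ and $z=1$ from $j$ on. It costs $a$ and erases the link at $j$. For $\phi_j^\pm$, the least cost at scale $\Delta_j$ is zero exactly when the signs of the past and the query agree. This proves (B).

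**Step 3: the alternating query.** For $\phi_j$ at scale $\Delta_j$, the targets for $z$ at $j,t_1,t_2,t_3,T$ are

$$
(\sigma,-1,1,-1,1),
$$

where $\sigma=\pm1$ as before. Minimizers vanish before $j$. Each change of $z$ after $j$ costs $a$. Missing one target removes at most two sign changes from the list.

Let $\sigma=1$. The constant $z=1$ costs $2b'$, and other constants cost more. A path with $n\ge1$ changes costs at least $na+(4-n)b'/2>2b'$. So $z=1$ is the unique clean minimizer. It erases the probes of $t_1$ and $t_3$.

Let $\sigma=-1$. A constant costs at least $\min(b'+b,3b')$. A path with two changes costs at least $2a+b'$, and one with more changes costs at least $3a$. All these numbers exceed $a+b'$. The clean minimizers have one change and one missed probe, and are of two types.

1. The path switches from $-1$ to $1$ at a link in $(t_1,t_2]$ and misses the probe of $t_3$.
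2. The path switches from $-1$ to $1$ at a link in $(t_3,T]$ and misses the probe of $t_2$.

There are two minimizers of each type. Their coefficients $\gamma_u$ do not depend on $t$ or $j$.

If $b\ge2a$, then $b'=a$ and both least costs equal $2a$. A minimizer that is not clean would have exactly one nonzero entry off the nodes and would miss nothing else. From $j$ on, $z$ would be constant on each side of that entry. At most one of $t_1,\dots,t_4$ is adjacent to the entry. Among the others, two consecutive ones lie on the same side and have opposite targets. This is impossible, so our list of minimizers is complete.

**Step 4: separating the past from the future.** To make $\kappa$ independent of $t$, we apply the last spike, at the link $t+1$, to each term obtained in Step 3.

On each side of this link there is a remaining probe before any erased link. Hence no vector has cost zero, and the least cost is $a$. Every nonzero minimizer misses one other coordinate, of exponent $a$. That coordinate is not $\epsilon_T$, since $b>a$. By Lemma 4.2, for the law of $\epsilon_T$ the spike amounts to erasing the link $t+1$ and multiplying the term by a factor $\Gamma\ge c_\eta$.

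We compare these factors for $\sigma=-1$. For type 2, the tied coordinates are the other links in $(j,t_1]$ and, if $b'=a$, the probe of $j$. Type 1 has the same ties, with the same weights. If $b'=a$, it also has the probe of $t_1$, whose weight depends only on the model. Hence $\Gamma_1\le C\Gamma_2$, with $C$ independent of $t$ and $j$.

With the link $t+1$ erased, each density is a product of two factors. The factor in $u_1,\dots,u_t$ is common to all four terms. The factor in $u_{t+1},\dots,u_T$ does not depend on $t$, $j$ or $\tau$. The terms of type 2 therefore carry a fraction $\lambda\ge\lambda_0>0$ of the mass, where $\lambda_0$ depends only on the model.

**Step 5: the two shapes.** Start from the last erased link and integrate out, one at a time, the nodes before the next remaining probe. Each integration removes one link and gives a constant. The part of the density containing that probe and the later variables then splits off.

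For $\sigma=1$ and for type 1, this is the probe of $t_2$, and the probe of $t_3$ is erased. These cases give $\epsilon_T$ the same law $Q$, which depends only on the model. For type 2, it is the probe of $T$, and $\epsilon_T$ has density $\rho_\epsilon$.

The density of $Q$ is $\rho_\epsilon$ times an integrable function, because the probe of $t_2$ keeps the erased set admissible when $\epsilon_T$ is erased as well. An integrable function is not a positive constant, so $Q\ne\rho_\epsilon$.

The limiting laws of $\epsilon_T$ for the two pasts are thus $Q$ and $(1-\lambda)Q+\lambda\rho_\epsilon$. Property (A) holds with $\kappa=\lambda_0V(Q,\rho_\epsilon)$.

*Proof of Theorem 2.2(ii) and (iii).* In every case $m\ge\lfloor t/d\rfloor$, and Lemma 4.3 gives the bound. For the first order system, $m=t$ and the pasts contain no system noise, so $N_t\ge t$. In (P) with $b<a$ and in its mirror, $\kappa=1$, so any $\delta_0<1/2$ may be used. ∎

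*Remark.* The records constructed above contain values of widely separated magnitudes. If the updates and outputs of a filter are continuous, the records violating its error bound form an open set, which has positive probability whenever it is nonempty. That probability may be very small. Theorem 2.2 does not rule out a small mean error.

## 5. Examples

Let the noises be Student-t with $\nu_\eta$ and $\nu_\epsilon$ degrees of freedom. The table shows when every accuracy can be guaranteed, for all times and records, by a regular filter of bounded dimension.

| System | $\alpha$ | $\beta$ | Necessary and sufficient condition |
|---|---|---|---|
| First order, $f\ne0$ | $1-fq$ | $1$ | $\nu_\epsilon\ge2\nu_\eta+1$ |
| Integrated random walk | $(1-q)^2$ | $1$ | $\nu_\epsilon\ge3\nu_\eta+2$ |
| Quarterly seasonal component | $1+q+q^2+q^3$ | $1$ | $\nu_\epsilon\ge4\nu_\eta+3$ |
| Moving average | $1$ | $1+q$ | $\nu_\eta\ge2\nu_\epsilon+1$ |
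| Double integrator with zero-order hold | $(1-q)^2$ | $1+q$ | never satisfied |

Equal degrees of freedom violate (3) whenever $G\ne1$. In particular, for the scalar Cauchy model of [6, 7], any regular filter with error at most $\delta_0$ on all records needs $t$ parameters at time $t$. Storing the record attains this bound exactly. The growth of the exact Cauchy filter therefore cannot be removed by any regular reduction with such a guarantee.

With Cauchy system noise and $\nu_\epsilon=3$, on the other hand, the first order system needs only $O(\log(1/\delta))$ parameters. For $\nu_\epsilon>3$, Algorithm 1 has relative error $O((\log n/n)^{\nu_\epsilon-3})$, whether or not the system is stable.

## 6. Conclusion

We have characterized the time-invariant single-input single-output linear systems with power-law noises that admit regular filters of bounded dimension and arbitrarily small worst-case error. The answer depends only on the ratio of the tail exponents and on the numbers of nonzero terms in the impulse responses of $G$ and $1/G$. When the condition holds, even very small probabilities can be computed with uniform relative accuracy. When it fails, a fixed accuracy in distribution requires a dimension linear in time.

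Three questions remain open here. The first is the corresponding condition for several inputs and outputs. The second is the least dimension when the observations are confined to a bounded range. The third is whether the order $\log(1/\delta)$ in Theorem 2.2(i) can be improved.
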